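\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage[title]{appendix}
\usepackage{xcolor,manyfoot}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ia}{\mathcal I_a}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Exact controllability of age--space structured populations with stratified surveillance feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We consider age--space structured population systems whose vital rates are arbitrary locally Lipschitz functions of a surveillance record: the numbers of individuals in finitely many age classes and districts, possibly together with the total population. The control acts on all ages and components in an arbitrarily small open set. We assume smooth age-independent diffusion, regular district borders, and an initial age interval, however short, with no reproduction and no district counts. For the linear system with bounded coefficients, we prove that every Lipschitz record with compact support in time is produced exactly by a trajectory from rest to rest. Prescribing the record removes the nonlinearity. Consequently, if the state may change sign, additive controls steer every bounded state to every bounded trajectory in any time, with no growth, smallness or nonresonance condition. Bilinear controls give local exact controllability to trajectories bounded away from zero. For a single species with monotone crowding through one nonnegative observable and a uniformly fertile age interval, box-constrained bilinear controls steer every viable state exactly to every interior equilibrium, provided the maximal control makes the population subcritical. The global additive theorem fails for some smooth surveillance weights, and it fails without age structure.
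}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper is concerned with the states that a localized intervention can reach in a population regulated by its own surveillance data. Yu, Wang and Liang \cite{YWL} studied the optimal control of such a closed loop. They observed that the feedback enters the adjoint equation as a source $\ell(p)(t)\chi(a,x)$, of low rank in age and space but free in time. Their analysis addresses the solvability of that equation. We ask whether the source can hide part of the population from the control. When surveillance takes place far from the intervention, this is a real possibility, and Carleman estimates do not exclude it.

Let $\Ia=(0,a_{\max})$, let $\omega\subset\Omega\subset\R^d$ be open, and put
\[
Q=(0,T)\times\Ia\times\Omega,\qquad Q_\omega=(0,T)\times\Ia\times\omega .
\]
The state $y(t,a,x)\in\R^n$ solves
\begin{equation}
\label{eq:state}
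\begin{aligned}
&\partial_ty+\partial_ay-Ly+\mathcal A(E_y(t),a,x)y=\one_\omega v\quad\text{in }Q,\\
&y(t,0,x)=\int_{\Ia}\mathcal B(E_y(t),\alpha,x)y(t,\alpha,x)\,d\alpha,\qquad y(0)=y^0 .
\end{aligned}
\end{equation}
Here $L$ is a diagonal diffusion operator in $x$, with smooth age-independent coefficients and no-flux boundary conditions. The control is \emph{additive} if $v$ is free, and \emph{bilinear} if
\begin{equation}
\label{eq:bilinear}
v=-\diag(u)\,y,\qquad u\in L^\infty(Q_\omega;\R^n).
\end{equation}
The \emph{surveillance record} $E_y(t)\in\R^N$ lists the counts
\[
\int_{b_{k-1}}^{b_k}\int_{D_j}y(t,a,x)\,dx\,da
\]
for age classes with edges $0<b_0<\dots<b_K\le a_{\max}$ and districts $D_1,\dots,D_J$ that partition $\Omega$. It may also contain averages, such as the total population, whose weights are linearly independent on $(0,b_0)\times\omega$. There is no reproduction before age $b_0$. The rates $\mathcal A,\mathcal B$ are bounded in $(a,x)$ and only locally Lipschitz in $E$. These standing hypotheses are stated precisely in Section~\ref{subsec:assumptions}.

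Our method is to prescribe the record. Once $E_y$ is a known function of time, \eqref{eq:state} is linear. For a heat equation this plan fails, because a remote control changes an output only by very smooth functions. Ageing supplies what is missing. At each instant a different cohort crosses each class edge, and different cohorts can be controlled independently. The flux of individuals through an edge is therefore an arbitrary bounded function of time, in every district.

The main results, all under the standing hypotheses, are the following.

\paragraph{Main result A: exact tracking of the record.}
Replace $\mathcal A,\mathcal B$ by bounded functions of $(t,a,x)$. For every Lipschitz $f:(0,T)\to\R^N$ with compact support, there is a bounded control such that
\[
y(0)=0,\qquad E_y=f\ \text{ on }[0,T],\qquad y(T)=0
\]
(Theorem~\ref{thm:tracking}). The number of districts is arbitrary, and $\omega$ may lie inside one of them. By duality, a feedback-corrected adjoint state that vanishes on $Q_\omega$ vanishes everywhere (Corollary~\ref{cor:adjoint}).

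\paragraph{Main result B: global exact controllability.}
For every $T>0$, every bounded $y^0$ and every bounded trajectory $\bar y$ of \eqref{eq:state}, a bounded additive control achieves $y(T)=\bar y(T)$. At the same time, $E_y$ can be made equal to any Lipschitz function on any compact subinterval of $(0,T)$ (Theorem~\ref{thm:global}). The rates may grow arbitrarily fast, and the uncontrolled solution may blow up. No sign is imposed on the state.

\paragraph{Main result C: bilinear and box-constrained controls.}
The bilinear system is locally exactly controllable, in any time, to every trajectory whose components have a positive lower bound on $Q_\omega$ (Theorem~\ref{thm:local}). Now take one species, one nonnegative observable, a uniformly fertile age interval, and constraints $u_{\min}\le u\le u_{\max}$. Any two interior equilibria in the same connected family can be joined exactly, even if they are unstable or degenerate. If crowding is monotone and $u_{\max}$ makes the population subcritical at zero density, every viable nonnegative state can be steered exactly to every interior equilibrium (Theorem~\ref{thm:box}).

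\paragraph{Main result D: both structures are needed.}
Result B is false for a suitable smooth weight supported away from $\omega$. It is also false for district counts in a population without age structure. In both cases even approximate null controllability fails, with a death rate that is linear in the observable (Proposition~\ref{prop:counter}).

Section~\ref{sec:literature} discusses earlier work. Section~\ref{sec:state} sets up the model and the control of single cohorts. Section~\ref{sec:tracking} proves Result A, and Section~\ref{sec:closed} proves Results B--D. Two auxiliary lemmas are proved in the appendix.

\section{Literature Review}
\label{sec:literature}

Vital rates that depend on a weighted population size go back to Gurtin and MacCamy \cite{GM}. For \emph{linear} age--space models, controllability from a small region is well understood. We refer to Ainseba and Ani\c{t}a \cite{AA}, Hegoburu and Tucsnak \cite{HT}, and Maity, Tucsnak and Zuazua \cite{MTZ}; the last work includes age-localized controls and positivity constraints. The case without diffusion is treated in \cite{HMT}. Nonlinear models were studied by Ainseba and Iannelli \cite{AI} and by Traor\'e \cite{Tr}, who combine observability for frozen coefficients with a fixed-point theorem. Such a scheme needs a bound on the frozen coefficients. Moreover, for a nonzero target, the equation for the deviation contains an additional nonlocal term. Olive \cite{Ol} recently handled that term by a compactness--uniqueness method, for a linearized Gurtin--MacCamy equation without diffusion.

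With diffusion, nonlocal terms are a known obstacle even in the absence of age. The available results use special structure, such as analytic kernels \cite{FLZ} or separated kernels in one dimension \cite{MT}, and unique continuation can fail; see \cite{BH} and the survey \cite{CCEM}. For local nonlinearities, sufficiently fast superlinear growth can prevent global controllability \cite{FZ}. Exact output tracking for the one-dimensional heat equation holds for suitable Gevrey signals \cite{LMR}. B\'arcena-Petisco and Zuazua \cite{BZ} study remote outputs in any dimension, note that trackable signals must be smooth, and list simultaneous tracking and null control as an open problem. Result A establishes this property in the age-structured setting, for all Lipschitz signals.

To our knowledge, Results A--C are new in three ways. They allow feedback from regions where no control acts, with no spectral hypothesis. They reach nonzero time-dependent targets globally, with no restriction on the growth of the rates. Finally, they give exact transfers by box-constrained bilinear controls. Several tools are borrowed. The use of Carleman estimates \cite{FI} along characteristics is standard in the works cited above. Prescribing an output to simplify a nonlinear system is in the spirit of flatness \cite{LMR}. Our Fredholm step is a compactness--uniqueness argument, and motion along equilibria follows the staircase method of \cite{CT,PZ}. The new ingredients are the use of both edges of each age class and the uniqueness theorem of Section~\ref{subsec:uc}. We take the model and the viewpoint from \cite{YWL}, but use none of its theorems.

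\section{State equation, surveillance record, and cohort controls}
\label{sec:state}

We write $\|\cdot\|_\infty$ for supremum norms, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$.

\subsection{Structural assumptions}
\label{subsec:assumptions}

The next three assumptions hold throughout, except in Proposition~\ref{prop:counter}.

\begin{assumption}[Diffusion]
\label{ass:diffusion}
$\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth boundary, and $\omega\subset\Omega$ is open and nonempty. We have $(Ly)_i=\nabla\cdot(\Sigma_i(x)\nabla y_i)$ with $\Sigma_i\nabla y_i\cdot\nu=0$ on $\partial\Omega$. The matrices $\Sigma_i\in C^\infty(\overline\Omega;\R^{d\times d})$ are symmetric and satisfy $\Sigma_i\ge\sigma_0I$ for some $\sigma_0>0$.
\end{assumption}

\begin{assumption}[Stratified surveillance]
\label{ass:strata}
We are given ages $0<b_0<\dots<b_K\le a_{\max}$, $K\ge1$, and disjoint nonempty connected open sets $D_1,\dots,D_J\subset\Omega$ of finite perimeter that cover $\Omega$ up to a null set. Two districts are \emph{neighbours} if some open ball with closure in $\Omega$ meets both and meets no other district. The graph of neighbours is connected. We are also given $q\ge0$ Lipschitz weights $\chi_l:\overline{\Ia\times\Omega}\to\R^n$ whose restrictions to $(0,b_0)\times\omega$ are linearly independent.
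\end{assumption}

The condition on the districts holds for ordinary partitions with piecewise smooth borders. Put $\Pi Y=(\int_{D_j}Y\,dx)_{j\le J}\in\R^{nJ}$. The record is $E_y=(E_y^1,\dots,E_y^K,E_y^\chi)\in\R^N$, where $N=nJK+q$ and
\[
E^k_y(t)=\int_{b_{k-1}}^{b_k}\Pi y(t,a,\cdot)\,da,\qquad
E^\chi_y(t)=\Big(\int_{\Ia}\int_\Omega\chi_l\cdot y(t,a,x)\,dx\,da\Big)_{l\le q}.
\]

\begin{assumption}[Feedback-dependent rates]
\label{ass:rates}
The maps $\mathcal A,\mathcal B:\R^N\to L^\infty(\Ia\times\Omega;\R^{n\times n})$ are locally Lipschitz, and $\mathcal B(E,a,x)=0$ for $a<b_0$.
\end{assumption}

The rates need not depend on all entries of the record. Thus one may add unused classes or districts in order to meet the assumptions.

\subsection{Cohort formulation and the solution space}

The \emph{frozen system} is
\begin{equation}
\label{eq:frozen}
\partial_ty+\partial_ay-Ly+Vy=F,\qquad
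y(t,0,x)=\int_{\Ia}\beta(t,\alpha,x)y(t,\alpha,x)\,d\alpha ,
\end{equation}
where always $V,\beta\in L^\infty(Q;\R^{n\times n})$ and $\beta=0$ for $a<b_0$. The cohort born at time $s$ is $Y(t)=y(t,t-s,\cdot)$. A \emph{solution} is a bounded function $y$ for which almost every cohort is a mild solution of
\begin{equation}
\label{eq:cohort}
\partial_tY-LY+WY=G,\qquad W(t)=V(t,t-s,\cdot),\quad G(t)=F(t,t-s,\cdot).
\end{equation}
The cohort starts from $y^0(-s,\cdot)$ at time $0$ if $s<0$, and from the renewal value at time $s$ if $s>0$. By dominated convergence and continuity of translations, $y\in C([0,T];L^2(\Ia\times\Omega))$. Hence $E_y$ is continuous. A solution of \eqref{eq:state} is a solution of \eqref{eq:frozen} with $V=\mathcal A(E_y)$, $\beta=\mathcal B(E_y)$ and $F=\one_\omega v$. When convenient, we continue a cohort past the age $a_{\max}$ with $V=0$ and then discard the added part.

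For $\|W\|_\infty\le M$, on intervals of bounded length with initial time $\sigma$, the standard parabolic estimates \cite{Lu} give
\begin{equation}
\label{eq:parabolic}
\begin{aligned}
\|Y\|_\infty&\le C\big(\|Y(\sigma)\|_\infty+\|G\|_\infty\big),\\
\|\nabla Y(t)\|_\infty+|\Pi\partial_tY(t)|&\le C\big((t-\sigma)^{-1/2}\|Y(\sigma)\|_\infty+\|G\|_\infty\big),\\
\|\partial_tY\|_{L^2_{t,x}}&\le C\|G\|_{L^2_{t,x}}\qquad\text{if }Y(\sigma)=0 .
\end{aligned}
\end{equation}
The bound on $\Pi\partial_tY$ follows from that on $\nabla Y$. Indeed, one tests \eqref{eq:cohort} with smooth approximations of $\one_{D_j}$ whose gradients are bounded in $L^1$.

\begin{lemma}[Well-posedness]
\label{lem:wp}
For bounded data, \eqref{eq:frozen} has a unique solution, also when a bounded source $\rho(t,x)$ is added to the renewal law. It satisfies
\[
\|y\|_\infty\le C(\|y^0\|_\infty+\|F\|_\infty+\|\rho\|_\infty).
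\]
For bounded $y^0$ and a bounded additive or bilinear control, \eqref{eq:state} has a unique solution on some interval $[0,\tau]$. This solution depends Lipschitz continuously on $y^0$ in the supremum norm, and it can be continued as long as it stays bounded. The time $\tau$ and the Lipschitz constant depend only on bounds for the data and on the local bounds and Lipschitz constants of $\mathcal A,\mathcal B$.
\end{lemma}

\begin{proof}
Births during a time interval of length $b_0$ come only from cohorts present at its beginning. Thus \eqref{eq:frozen} is solved in finitely many steps by \eqref{eq:parabolic}.

For \eqref{eq:state}, freeze the rates along $e\in C([0,\tau];\R^N)$ and consider the map $e\mapsto E_y$. Cohorts born after time $0$ occupy an age interval of length at most $\tau$. So, for small $\tau$, the map preserves a ball whose radius depends only on $\|y^0\|_\infty$. A change of size $\varepsilon$ in $e$ changes the initial cohorts by $O(\tau\varepsilon)$ and the new cohorts by $O(\varepsilon)$. It therefore changes $E_y$ by $O(\tau\varepsilon)$, and the contraction principle gives the remaining claims.
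\end{proof}

\begin{lemma}[The record is Lipschitz]
\label{lem:lipschitz}
Suppose that $y$ is bounded and that its cohorts solve \eqref{eq:cohort}, with $\|V\|_\infty\le M$. For each $\tau>0$, the record $E_y$ is Lipschitz on $[\tau,T]$ with constant at most $C_{\tau,M}(\|y\|_\infty+\|F\|_\infty)$.
\end{lemma}

\begin{proof}
Write each entry of $E_y(t)$ as an integral over the birth time $s$. The cohorts that enter or leave the relevant age interval between times $t$ and $t'$ form a set of measure at most $2|t-t'|$. For any other cohort, \eqref{eq:parabolic} bounds the derivative of $\Pi Y(t)$, or of $(\chi_l(t-s,\cdot),Y(t))$, by
\[
C(t-\max\{s,0\})^{-1/2}(\|y\|_\infty+\|F\|_\infty).
\]
The integral of this bound over $s\in(t-a_{\max},t)$ is bounded uniformly for $t\ge\tau$.
\end{proof}

\subsection{Control of the frozen linear problem}

We use two classical facts about \eqref{eq:cohort} with $\|W\|_\infty\le M$.
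\begin{itemize}
\item[(NC)] For every nonempty open $\omega'\subset\Omega$ and $\delta>0$, every $Y(\sigma)\in L^2$ can be driven to $Y(\sigma+\delta)=0$ by a source $G=\one_{\omega'}v$ with $\|v\|_{L^2}\le C(M,\delta,\omega')\|Y(\sigma)\|$ \cite[Chapter~I]{FI}.
\item[(UC)] Let $D\subset\Omega$ be open and connected, and let $I$ be an open interval. A locally square-integrable solution of $\partial_tY-LY+WY=0$ in $I\times D$ that vanishes on $I\times D'$, for some nonempty open $D'\subset D$, vanishes on $I\times D$ \cite{SS,Ya}.
\end{itemize}
Both follow from scalar Carleman inequalities whose weights can be chosen in common for $\Sigma_1,\dots,\Sigma_n$. For systems, one adds the $n$ inequalities and absorbs the bounded coupling. In (UC), interior regularity first makes $Y$ a strong solution. The following consequence is proved in Appendix~\ref{app:cohort}.

\begin{lemma}[Control of one cohort]
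\label{lem:cohort}
Let $\|W\|_\infty\le M$ and $\delta>0$, and consider \eqref{eq:cohort} on $(\sigma,\sigma+\delta)$ with $G=\one_\omega v$. There is $C=C(M,\delta)$ such that:
\begin{itemize}
\item[(i)] every bounded $Y(\sigma)$ can be driven to $Y(\sigma+\delta)=0$ with $\|v\|_\infty\le C\|Y(\sigma)\|_\infty$;
\item[(ii)] if $Y(\sigma)=0$ and $\xi\in\R^{nJ}$, one can achieve $\Pi Y(\sigma+\delta)=\xi$ with $\|v\|_\infty\le C|\xi|$.
\end{itemize}
For a measurable family of cohorts with data bounded by $\varrho$, the controls can be chosen measurably, with bound $C\varrho$.
\end{lemma}

\begin{lemma}[Null control of the frozen system]
\label{lem:null}
Let $0\le\sigma<\sigma'\le T$ and $\|V\|_\infty,\|\beta\|_\infty\le M$. Every bounded state $y(\sigma)$ of \eqref{eq:frozen} can be driven to $y(\sigma')=0$ by a source $F=\one_\omega v$ with $\|v\|_\infty\le C(M,\sigma'-\sigma)\|y(\sigma)\|_\infty$.
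\end{lemma}

\begin{proof}
Take $\delta<\min\{b_0,(\sigma'-\sigma)/2\}$. Drive each cohort present at time $\sigma$ to zero by time $\sigma+\delta$. Drive each cohort born to these to zero during the first $\delta$ units of its life. The latter cohorts never reproduce, so $y=0$ after time $\sigma+2\delta$.
\end{proof}

\section{Singular adjoints and exact tracking of the record}
\label{sec:tracking}

\subsection{Unique continuation across districts}
\label{subsec:uc}

The obstruction to tracking is an adjoint state that vanishes on $\omega$ and is driven by a source $\sum_j\Theta_j'(t)\one_{D_j}(x)$, where $\Theta$ is only square integrable. We exploit the fact that all cohorts feel the same $\Theta$, while a new cohort leaves the class at every instant. This lets us work on arbitrarily short time intervals, on which the districts can be separated.

\begin{proposition}[No invisible sources]
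\label{prop:uc}
Let $V$ be bounded, let $0<\delta<b\le a_{\max}$, and let $I\subset(0,T)$ be an open interval. Let $\Theta=(\Theta_j)_{j\le J}\in L^2(I;\R^{nJ})$. Suppose that, for almost every $\sigma\in I$ and every rational $h\in(0,\delta)$ with $\sigma-h\in I$,
\begin{equation}
\label{eq:orth}
\int_{\sigma-h}^{\sigma}\big(\Theta(t)-\Theta(\sigma)\big)\cdot\Pi\partial_tY(t)\,dt=0
\end{equation}
whenever $Y$ solves \eqref{eq:cohort} with $s=\sigma-b$, $Y(\sigma-h)=0$ and $G=\one_\omega v$, $v\in L^2$. Then $\Theta$ is constant.
\end{proposition}

\begin{proof}
\emph{Step 1: the adjoint state.} Fix $\sigma$ and $h$. Use the reversed time $r=\sigma-t\in(0,h)$, and set
\[
\psi_j(r)=\Theta_j(\sigma-r)-\Theta_j(\sigma),\qquad \psi=\sum_j\psi_j\one_{D_j}.
\]
For $G\in L^2$, let $Y^G$ solve \eqref{eq:cohort} with $Y^G(\sigma-h)=0$. By the last estimate in \eqref{eq:parabolic}, the identity $\int(p,G)\,dt=\int(\psi,\partial_tY^G)\,dt$ defines $p\in L^2$, and
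\begin{equation}
\label{eq:pbound}
\int_0^h\|p\|^2dr\le C\int_0^h\|\psi\|^2dr .
\end{equation}
All constants in this proof are independent of $\sigma$ and $h$. By \eqref{eq:orth}, $p=0$ on $(0,h)\times\omega$. Extend $p$ and $\psi$ by zero to $r<0$. Choosing $Y^G$ smooth, compactly supported in $x$ and zero near $r=h$, we find
\begin{equation}
\label{eq:adjoint}
\partial_r(p-\psi)-Lp=-\Phi\quad\text{in }\mathcal D'((-\infty,h)\times\Omega),
\qquad \Phi:=W^\top p .
\end{equation}

\emph{Step 2: a criterion for constancy.} Suppose that, for almost every $\sigma$ and all admissible $h$,
\begin{equation}
\label{eq:key}
\int_0^h|\psi_j|^2dr\le Ch^3\int_0^h\|\psi\|^2dr .
\end{equation}
Integration over $\sigma\in I'\Subset I$ gives
\[
\int_0^h\|\Theta_j-\Theta_j(\cdot-r)\|^2_{L^2(I')}\,dr\le Ch^4\|\Theta\|^2_{L^2(I)}.
\]
Hence the function $2h^{-2}\int_0^h(\Theta_j-\Theta_j(\cdot-r))\,dr$ has norm $O(h^{1/2})$ in $L^2(I')$. It converges to $\Theta_j'$ in distributions as $h\to0$. So $\Theta_j$ is constant.

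Call $D_j$ \emph{silent} if $\Theta_j$ is constant and $p=0$ on $(0,h)\times D_j$, for almost every $\sigma$ and all admissible $h$. It suffices to show that every district is silent. Some $D_j$ meets $\omega$. On the intersection, \eqref{eq:adjoint} reads $\partial_r\psi_j=0$. Thus $\psi_j=0$, and \eqref{eq:key} holds. By (UC), $p$ vanishes on $D_j$, which is therefore silent.

\emph{Step 3: an energy estimate at a border.} Let $D_i$ be silent, and let $D_j$ be a neighbour of it, with ball $B$. Choose a smaller concentric ball $B'$ that still meets both districts. Take $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B'$, and put $\eta=\zeta^4$. Define
\[
m(r)=\frac{\int_{D_j}\eta^2p(r)\,dx}{\int_{D_j}\eta^2\,dx}\in\R^n,
\qquad w=p-m\one_{D_j}\quad\text{on }B .
\]
Up to a null set, $B\subset D_i\cup D_j$. On $D_i$ the functions $p,\psi,\Phi,w$ all vanish, and $\int_{D_j}\eta^2w\,dx=0$.

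We test \eqref{eq:adjoint} with $\eta^2(p-m)$. To justify this, first convolve all functions in $r$ with a mollifier supported in $(0,\epsilon)$. They still vanish on $D_i$ and for $r\le0$. By \eqref{eq:adjoint} and elliptic regularity, the mollified $p$ is smooth in $r$ with values in $H^2_{\rm loc}(\Omega)$. The unknown source now drops out, because $m-\psi_j$ does not depend on $x$:
\[
\int_B\partial_r(p-\psi)\cdot\eta^2(p-m)\,dx
=\int_{D_j}\eta^2\,\partial_r(w+m-\psi_j)\cdot w\,dx
=\frac12\frac{d}{dr}\|\eta w\|^2 .
\]
Since $\nabla p=0$ on $D_i$, the diffusion term is at least $\frac{\sigma_0}2\|\eta\nabla p\|^2-C\||\nabla\eta|w\|^2$. The right-hand side is $-\int\eta^2\Phi\cdot w\,dx$. We integrate in $r$ and remove the mollification by weak lower semicontinuity. For almost every $r\in(0,h)$, this gives
\begin{equation}
\label{eq:energy}
\|\eta w(r)\|^2+\sigma_0\int_0^r\|\eta\nabla p\|^2
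\le C\int_0^r\Big(\big\||\nabla\eta|w\big\|^2+\|\eta p\|\,\|\eta w\|\Big).
\end{equation}

As $p$ vanishes on $B'\cap D_i$, Poincar\'e's inequality yields
\begin{equation}
\label{eq:poincare}
\|p\|_{L^2(B')}\le C\|\eta\nabla p\| .
\end{equation}
On $B'\cap D_j$ we have $m=p-w$. Therefore $|m|+\|\eta p\|\le C(\|\eta\nabla p\|+\|\eta w\|)$. By distinguishing the cases $\zeta^2\ge h$ and $\zeta^2<h$, we also get
\[
|\nabla\eta|^2\le C\zeta^6\le C(h^{-1}\eta^2+h^3).
\]
Insert these bounds and $\|w\|_{L^2(B)}\le C\|p\|$ into \eqref{eq:energy}. Young's inequality gives
\[
\|\eta w(r)\|^2+\frac{\sigma_0}2\int_0^r\|\eta\nabla p\|^2
\le\frac Ch\int_0^r\|\eta w\|^2+Ch^3\int_0^h\|p\|^2 .
\]
On $(0,h)$ the Gronwall factor is at most $e^C$. With \eqref{eq:poincare} and \eqref{eq:pbound}, we conclude that
\begin{equation}
\label{eq:small}
\int_0^h\|p\|^2_{L^2(B')}\,dr\le Ch^3\int_0^h\|\psi\|^2dr .
\end{equation}

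\emph{Step 4: crossing the border.} Take $\varphi\in C_c^\infty(B'\cap D_j)$ with $\int\varphi=1$. Testing \eqref{eq:adjoint} with $\varphi\xi$, $\xi\in\R^n$, gives
\[
\psi_j(r)\cdot\xi=(p(r),\varphi\xi)-\int_0^r\big[(p,L(\varphi\xi))-(\Phi,\varphi\xi)\big].
\]
Thus \eqref{eq:small} implies \eqref{eq:key}, and $\Theta_j$ is constant. For almost every $\sigma$ we then have $\psi=0$ on the connected open set $D_j\cup B$. Since $p$ vanishes on $B\cap D_i$, (UC) shows that it vanishes on $D_j$. So $D_j$ is silent. The graph of neighbours is connected, and the proof is complete.
\end{proof}

\subsection{The tracking theorem}

\begin{theorem}[Exact tracking from rest to rest]
\label{thm:tracking}
Let $V_*\in L^\infty(Q;\R^{n\times n})$, $M>0$ and $0<t_-<t_+<T$. There are $\varepsilon_0,C>0$ with the following property. Let $\|V-V_*\|_\infty\le\varepsilon_0$ and $\|\beta\|_\infty\le M$. Let $f:[0,T]\to\R^N$ be Lipschitz and zero outside $[t_-,t_+]$. Then there is a control with $\|v\|_\infty\le C\|f'\|_\infty$ such that the solution of \eqref{eq:frozen} with $F=\one_\omega v$ and $y(0)=0$ satisfies
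\[
E_y=f\quad\text{on }[0,T],\qquad y(T)=0 .
\]
\end{theorem}

\begin{proof}
Write $f=(f^1,\dots,f^K,f^\chi)$ and $t_*=(t_-+t_+)/2$. Choose $\delta>0$ so that $2\delta$ is smaller than $b_0$, than every $b_k-b_{k-1}$, and than $t_+-t_*$, and so that $(2K+4)\delta<\min\{t_-,T-t_+\}$. For $1\le k\le K$, set
\[
I_k=(t_k^-,t_k^+),\qquad t_k^-=t_--2(K+1-k)\delta,\qquad t_k^+=t_++2k\delta .
\]
Then $I_k\supset[t_-,t_+]$ and $I_{k+1}=I_k+2\delta$. Let $H=\bigoplus_kL^2(I_k;\R^{nJ})$, with all functions extended by zero. Let $H_0\subset H$ be the subspace in which every component has mean zero. In Steps 1--4 we ignore births and track only $f^1,\dots,f^K$.

\emph{Step 1: packets.} Let $0\le k\le K$. A \emph{packet at $(k,\sigma)$} is a controlled solution $Y$ of \eqref{eq:cohort}, for the cohort $s=\sigma-b_k$, that vanishes for $t\le\sigma-\delta$ and for $t\ge\sigma+2\delta$. It is \emph{short} if it already vanishes for $t\ge\sigma+\delta$. A packet is counted in class $k$ before time $\sigma$ and in class $k+1$ after it. Indices outside $\{1,\dots,K\}$ are disregarded.

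A measurable family $Y_\sigma$ of packets at $(k,\sigma)$ defines a controlled state by $y(t,t-\sigma+b_k,\cdot)=Y_\sigma(t)$. Its counts are
\[
E_y^k(t)=\int_{\sigma>t}\Pi Y_\sigma(t)\,d\sigma,\qquad
E_y^{k+1}(t)=\int_{\sigma<t}\Pi Y_\sigma(t)\,d\sigma ,
\]
and so
\begin{equation}
\label{eq:jumps}
\begin{aligned}
(E_y^{k})'(t)&=-\Pi Y_t(t)+\int_{\sigma>t}\Pi\partial_tY_\sigma(t)\,d\sigma,\\
(E_y^{k+1})'(t)&=\Pi Y_t(t)+\int_{\sigma<t}\Pi\partial_tY_\sigma(t)\,d\sigma .
\end{aligned}
\end{equation}
Packets start from zero. Hence, by \eqref{eq:parabolic}, $|\Pi\partial_tY_\sigma|$ is at most a constant times the supremum norm of the control.

\emph{Step 2: a Fredholm operator.} Let $V=V_*$ for now. For each standard basis vector $\xi$ of $\R^{nJ}$, Lemma~\ref{lem:cohort}(ii) followed by (i) gives short packets $Y^\xi_{k,\sigma}$ with $\Pi Y^\xi_{k,\sigma}(\sigma)=\xi$. They are measurable in $\sigma$ and have uniformly bounded controls. Extend the definition linearly in $\xi$.

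Given $\mu=(\mu_k)\in H$, superpose the following packets, for $1\le k\le K$ and $\sigma\in I_k$:
\[
Y^{\mu_k(\sigma)}_{k-1,\sigma}\quad\text{if }\sigma<t_*,
\qquad\qquad
Y^{-\mu_k(\sigma)}_{k,\sigma}\quad\text{if }\sigma>t_* .
\]
Thus we act at the entrance of each class before $t_*$, and at its exit after $t_*$. A packet of the first kind is counted in class $k-1$ during $[\sigma-\delta,\sigma]\subset I_{k-1}$, and in class $k$ during $[\sigma,\sigma+2\delta]\subset I_k$. A packet of the second kind is counted in class $k$ during $[\sigma-\delta,\sigma]\subset I_k$, and in class $k+1$ during $[\sigma,\sigma+2\delta]\subset I_{k+1}$. Therefore $E_y^k$ vanishes outside $I_k$, and
\[
\mathcal T\mu:=\big((E_y^k)'\big)_{k}\in H_0 .
\]
By \eqref{eq:jumps},
\[
\mathcal T=\mathrm{Id}-\mathcal S+\mathcal C,\qquad
(\mathcal S\mu)_k=\one_{\{t<t_*\}}\mu_{k+1}+\one_{\{t>t_*\}}\mu_{k-1},
\]
where $\mu_0=\mu_{K+1}=0$ and $\mathcal C$ is an integral operator with bounded kernel. We have $\mathcal S^K=0$. The operator $\mathcal C$ is compact on $H$ and bounded from $H$ to $L^\infty$. Hence $\mathcal TH$ is closed and has finite codimension in $H_0$.

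\emph{Step 3: filling the cokernel.} We introduce \emph{test families}. Fix $k\in\{1,\dots,K\}$, a rational $h\in(0,\delta)$, a bounded function $v$ on $(-h,0)\times\omega$, and a bounded scalar function $m$ on $(t_-+h,t_k^+)$. For $\sigma$ in this interval, start the cohort $\sigma-b_k$ from zero at time $\sigma-h$. Apply the control $v(t-\sigma,x)$ until time $\sigma$, and then drive the cohort to zero by time $\sigma+\delta$. Multiply this short packet by $m(\sigma)$. The counts $E^k$ and $E^{k+1}$ of the family vanish outside $(t_-,t_k^+)$ and $(t_-,t_{k+1}^+)$, respectively. Their derivatives form an element of $H_0$, which we call a \emph{test output}.

Let $(\Theta^1,\dots,\Theta^K)\in H$ be orthogonal to $\mathcal TH$ and to all test outputs. We claim that every $\Theta^k$ is constant.

First, $\Theta^k$ is constant on $(t_-,t_k^+)$, by downward induction on $k$. Pair $\Theta$ with a test output at the edge $b_k$. Class $k+1$ contributes nothing, because either $k=K$, or $\Theta^{k+1}$ is constant on an interval outside which $E^{k+1}$ vanishes. By \eqref{eq:jumps} and Fubini's theorem, class $k$ contributes the integral of $m(\sigma)$ times the left-hand side of \eqref{eq:orth}, with $\Theta^k$ in place of $\Theta$. Now $m$ is arbitrary, and $v$ can run through a countable dense subset of $L^2$. Proposition~\ref{prop:uc} applies and gives the assertion.

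Constants are orthogonal to $H_0$. After subtracting them, we may assume that $\Theta^k=0$ on $(t_-,t_k^+)$ for every $k$. We now show that $\Theta^k=0$ on $I_k$, by upward induction. Suppose that $k=1$ or $\Theta^{k-1}=0$. Orthogonality to the packets of the first kind gives
\[
\Theta^k(\sigma)\cdot\xi+\int_\sigma^{\sigma+\delta}\Theta^k(t)\cdot\Pi\partial_tY^\xi_{k-1,\sigma}(t)\,dt=0
\qquad\text{for a.e. }\sigma\in(t_k^-,t_-).
\]
Thus $|\Theta^k(\sigma)|\le C\int_\sigma^{t_-}|\Theta^k|\,dt$, and Gronwall's lemma gives $\Theta^k=0$. The claim follows.

So $\mathcal TH$ and the test outputs span a dense subspace of $H_0$. By Step 2, there are finitely many test outputs $g_1,\dots,g_P\in L^\infty$ such that
\[
\widehat{\mathcal T}(\mu,c)=\mathcal T\mu+\sum_{i=1}^Pc_ig_i
\]
maps $H\times\R^P$ onto $H_0$.

\emph{Step 4: bounded controls and nearby potentials.} Let $\mathcal R$ be a bounded linear right inverse of $\widehat{\mathcal T}$. If $g\in H_0\cap L^\infty$ and $(\mu,c)=\mathcal Rg$, then
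\[
\mu=(\mathrm{Id}-\mathcal S)^{-1}\Big(g-\mathcal C\mu-\sum_i c_ig_i\Big).
\]
Hence $\mathcal R$ is also bounded for the supremum norms.

Now let $\varepsilon=\|V-V_*\|_\infty\le1$. Replace each short packet $Y^\xi_{k,\sigma}$ ($\xi$ a basis vector), and each packet of the $P$ test families, by a packet for $V$, as follows. Keep the same control until time $\sigma+\delta$. The state is then $O(\varepsilon)$, and we drive it to zero by time $\sigma+2\delta$ with a control of size $O(\varepsilon)$. By \eqref{eq:parabolic}, both $\Pi Y$ and $\Pi\partial_tY$ change by $O(\varepsilon)$.

The support conditions of Steps 2 and 3 hold for packets that are not short. Hence the resulting operator $\widehat{\mathcal T}_V$ still takes values in $H_0$. By \eqref{eq:jumps}, it differs from $\widehat{\mathcal T}$ by $O(\varepsilon)$ in the operator norm on $L^\infty$. For $\varepsilon\le\varepsilon_0$ small, $\widehat{\mathcal T}_V\mathcal R$ is thus invertible on $H_0\cap L^\infty$, and its inverse has norm at most $2$. Apply this to $g=((f^k)')_k$. We obtain a superposition $y^{\rm p}$ of packets with $E^k_{y^{\rm p}}=f^k$ for all $k$, and with a control bounded by $C\|f'\|_\infty$.

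\emph{Step 5: births and the remaining weights.} The state $y^{\rm p}$ vanishes for $a<b_0-\delta$. For each $s$, start a cohort from the value $\int_{\Ia}\beta(s,\alpha,\cdot)y^{\rm p}(s,\alpha,\cdot)\,d\alpha$ and drive it to zero by age $\delta$. These cohorts form a state $y^{\rm b}$ that neither reproduces nor enters an age class. So $y^{\rm p}+y^{\rm b}$ solves \eqref{eq:frozen}, including the renewal law, and has the required counts. It vanishes for $t\notin[t_1^--\delta,\,t_K^++3\delta]$, and this interval lies in $(0,T)$.

By Lemma~\ref{lem:lipschitz}, the function $\lambda=f^\chi-E^\chi_{y^{\rm p}+y^{\rm b}}$ has Lipschitz constant at most $C\|f'\|_\infty$. It has compact support in $(0,T)$. By linear independence, there are $\varphi_l\in C_c^\infty((0,b_0)\times\omega;\R^n)$ with $\iint\chi_{l'}\cdot\varphi_l=\delta_{ll'}$. Put
\[
y=y^{\rm p}+y^{\rm b}+\sum_{l=1}^q\lambda_l(t)\varphi_l(a,x).
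\]
The last term affects neither births nor counts. Applying $\partial_t+\partial_a-L+V$ to it gives a function supported in $Q_\omega$ and bounded by $C\|f'\|_\infty$, which we add to the control. Then $E_y=f$ and $y(0)=y(T)=0$.
\end{proof}

\subsection{Observability of the feedback-corrected adjoint}

Let $\theta\in L^1(0,T;\R^N)$ and $p_T\in L^2(\Ia\times\Omega;\R^n)$. We call $p\in L^1(Q;\R^n)$ an \emph{adjoint state with source $\theta$} if
\begin{equation}
\label{eq:transposition}
\int_Qp\cdot F=\int_{\Ia}\int_\Omega p_T\cdot z(T)+\int_0^T\theta\cdot E_z\,dt
\end{equation}
whenever $z$ solves \eqref{eq:frozen} with bounded $F$ and $z(0)=0$. The feedback-corrected adjoint of \cite{YWL} has this form, with $\theta$ depending on $p$, when the running cost and the nonlocal terms involve the state only through the record.

\begin{corollary}[The feedback hides no adjoint state]
\label{cor:adjoint}
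For $0<t_-<t_+<T$ there is $C$, independent of $\theta$ and $p_T$, such that
\[
\Big|\int_0^T\theta\cdot f\,dt\Big|\le C\|f'\|_\infty\|p\|_{L^1(Q_\omega)}
\]
for all Lipschitz $f$ vanishing outside $[t_-,t_+]$. If $p=0$ on $Q_\omega$, then $\theta=0$ and $p=0$.
\end{corollary}

\begin{proof}
Insert the trajectory of Theorem~\ref{thm:tracking} into \eqref{eq:transposition}. This gives the inequality, so $p=0$ on $Q_\omega$ implies $\theta=0$. Next let $F$ be bounded and zero near $t=T$. By Lemma~\ref{lem:null}, we can add a control so that $z(T)=0$. Then \eqref{eq:transposition} gives $\int_Qp\cdot F=0$.
\end{proof}

\section{Closed-loop controllability, bilinear controls, and examples}
\label{sec:closed}

\subsection{Global exact controllability}

\begin{theorem}[Global controllability with prescribed record]
\label{thm:global}
Let $T>0$, and let $\bar y$ be a solution of \eqref{eq:state} on $[0,T]$ with bounded control $\bar v$. Let $y^0\in L^\infty(\Ia\times\Omega;\R^n)$, let $0<t_1<t_2<T$, and let $g:[t_1,t_2]\to\R^N$ be Lipschitz. There is $v\in L^\infty(Q_\omega;\R^n)$ such that the solution of \eqref{eq:state} starting from $y^0$ exists on $[0,T]$ and satisfies
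\[
E_y=g\quad\text{on }[t_1,t_2],\qquad y(T)=\bar y(T).
\]
\end{theorem}

\begin{proof}
Choose $\tau<\min\{t_1,T-t_2\}$ such that the solution $y^{\rm f}$ with data $y^0$ and control $\bar v$ exists on $[0,\tau]$. Define a continuous function $e$ by
\[
e=E_{y^{\rm f}}\ \text{ on }[0,\tau],\qquad
e=g\ \text{ on }[t_1,t_2],\qquad
e=E_{\bar y}\ \text{ on }[T-\tau,T],
\]
and by affine interpolation in the gaps. By Lemma~\ref{lem:lipschitz}, $e$ is Lipschitz on $[\tau,T]$. Freeze $V=\mathcal A(e)$ and $\beta=\mathcal B(e)$.

Solve the frozen system from $y^0$ with the control $\bar v$. On $[T-\tau,T]$, the target $\bar y$ solves the same linear system. By Lemma~\ref{lem:null}, we can modify the control on $[T-\tau,T-\tau/2]$ so that the solution, which we call $y^1$, equals $\bar y$ from time $T-\tau/2$ on. By uniqueness, $y^1=y^{\rm f}$ on $[0,\tau]$.

Thus $f=e-E_{y^1}$ is Lipschitz and vanishes outside $[\tau,T-\tau/2]$. Theorem~\ref{thm:tracking}, with $V_*=V$, gives a controlled solution $y^2$ of the frozen system with $E_{y^2}=f$ and $y^2(0)=y^2(T)=0$. The sum $y=y^1+y^2$ has $E_y=e$ on all of $[0,T]$. It therefore solves the nonlinear system \eqref{eq:state}, and it has the stated properties.
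\end{proof}

\subsection{Bilinear controls near a trajectory}

\begin{theorem}[Local bilinear controllability]
\label{thm:local}
Let $(\bar y,\bar u)$ solve \eqref{eq:state}--\eqref{eq:bilinear} on $[0,T]$, with $\essinf_{Q_\omega}\bar y_i>0$ for each $i$. There are $\varepsilon_1,C>0$ such that, if $\varepsilon:=\|y^0-\bar y(0)\|_\infty\le\varepsilon_1$, some bilinear control $u$ gives
\[
y(T)=\bar y(T),\qquad\|u-\bar u\|_\infty+\|y-\bar y\|_\infty\le C\varepsilon .
\]
The constants are uniform in the following sense. Fix $V_*\in L^\infty(Q;\R^{n\times n})$, bounds for $\bar y$, $\bar u$ and $1/\bar y_i|_{Q_\omega}$, and local bounds and Lipschitz constants for the rates. Then $\varepsilon_1$ and $C$ can be chosen in common for all rates and trajectories that obey these bounds and satisfy
\[
\|\mathcal A(E_{\bar y})+\one_\omega\diag(\bar u)-V_*\|_\infty\le\varepsilon_1 .
\]
\end{theorem}

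\begin{proof}
We prove the uniform version. By Lemma~\ref{lem:wp}, there is a common $\tau<T/4$ such that the solution $y^{\rm f}$ with data $y^0$ and control $\bar u$ exists on $[0,\tau]$ and satisfies $\|y^{\rm f}-\bar y\|_\infty\le C\varepsilon$ there. Let $\gamma$ be the continuous function that equals $E_{y^{\rm f}}-E_{\bar y}$ on $[0,\tau]$, is affine on $[\tau,2\tau]$, and vanishes on $[2\tau,T]$. Put
\[
e=E_{\bar y}+\gamma,\qquad V=\mathcal A(e)+\one_\omega\diag(\bar u),\qquad\beta=\mathcal B(e).
\]

Construct $y^1$ as in the proof of Theorem~\ref{thm:global}, with $\bar v=0$. The difference $y^1-\bar y$ solves the frozen system with an initial value, an interior source and a birth source of size $O(\varepsilon)$. By Lemmas~\ref{lem:wp} and~\ref{lem:null}, this difference and its null control are $O(\varepsilon)$. By Lemma~\ref{lem:lipschitz}, the function $f=e-E_{y^1}=\gamma-E_{y^1-\bar y}$ satisfies $\|f'\|_\infty\le C\varepsilon$.

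For small $\varepsilon_1$ we have $\|V-V_*\|_\infty\le\varepsilon_0$, so Theorem~\ref{thm:tracking} applies with a common constant. We obtain a solution $y$ of the frozen system with $E_y=e$, $y(T)=\bar y(T)$ and $\|y-\bar y\|_\infty+\|v\|_\infty\le C\varepsilon$. After decreasing $\varepsilon_1$, each $y_i$ has a common positive lower bound on $Q_\omega$. Set $u_i=\bar u_i-v_i/y_i$.
\end{proof}

\subsection{Box constraints and equilibria}

We now consider a single species with a scalar observable. Fix constants $u_{\min}<u_{\max}$, and call $u$ \emph{admissible} if $u_{\min}\le u\le u_{\max}$.

\begin{assumption}[One species and one observable]
\label{ass:scalar}
We have $n=1$. The rates depend on the record only through $e_y(t)=\iint\chi\,y(t)\,dx\,da$, where $\chi\ge0$ is a nonzero linear combination of the weights in the record. For every $e\ge0$ we have $\mathcal B(e)\ge0$ and $\essinf_{(\alpha_1,\alpha_2)\times\Omega}\mathcal B(e)>0$, where $b_0\le\alpha_1<\alpha_2\le a_{\max}$ are fixed.
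\end{assumption}

An \emph{interior equilibrium} is a nonzero, nonnegative, time-independent solution $y_*$ whose control $u_*(a,x)$ satisfies
\[
u_{\min}<\essinf u_*\le\esssup u_*<u_{\max}.
\]
A bounded state $y^0\ge0$ is \emph{viable} if it does not vanish identically on $(0,\alpha_2)\times\Omega$.

For $e\ge0$ and bounded $u(a,x)$, let $U_{e,u}(a)\rho$ be the solution of
\[
\partial_aY=LY-(\mathcal A(e)+\one_\omega u)Y,\qquad Y(0)=\rho .
\]
The next-generation operator $\rho\mapsto\int_{\Ia}\mathcal B(e,a,\cdot)U_{e,u}(a)\rho\,da$ is compact and strongly positive on $L^\infty(\Omega)$. By the Krein--Rutman theorem \cite[Section~19]{De}, its spectral radius $R(e,u)$ is an algebraically simple eigenvalue whose eigenfunction $\rho_{e,u}$ has a positive lower bound. No other eigenvalue has a nonnegative eigenfunction. Let $z_{e,u}=U_{e,u}\rho_{e,u}$, normalized by $\iint\chi z_{e,u}=1$.

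Since the eigenvalue is simple, $R$ and $z_{e,u}\in L^\infty$ depend continuously on $(e,u)\in[0,\infty)\times L^\infty$. By the strong maximum principle, $R(e,u')<R(e,u)$ if $\essinf(u'-u)>0$. The nonzero nonnegative equilibria are exactly the states $e\,z_{e,u}$ with $e>0$ and $R(e,u)=1$. Hence the observables of interior equilibria are the nonzero points of
\[
\mathcal E=\{e\ge0:\ R(e,u_{\max})<1<R(e,u_{\min})\}.
\]
We need the following estimate, which is proved in Appendix~\ref{app:harnack}.

\begin{lemma}[Harnack inequality]
\label{lem:harnack}
Let $n=1$, $|V|\le M$, $0\le\beta\le M$, and $\beta\ge1/M$ for $a\in(\alpha_1,\alpha_2)$. There are $T_H,C_H$, depending on $V$ and $\beta$ only through $M$, such that every nonnegative solution of \eqref{eq:frozen} on $[0,T_H]$ with $F=0$ satisfies $\esssup y(T_H)\le C_H\essinf y(T_H)$.
\end{lemma}

\begin{theorem}[Exact transfer under box constraints]
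\label{thm:box}
Let Assumption~\ref{ass:scalar} hold.
\begin{itemize}
\item[(i)] If the observables of two interior equilibria lie in the same component of $\mathcal E$, an admissible bilinear control steers either one exactly to the other in finite time.
\item[(ii)] Suppose that $\mathcal A$ is nondecreasing and $\mathcal B$ is nonincreasing in $e\ge0$, and that $R(0,u_{\max})<1$. Then every viable state can be steered exactly to every interior equilibrium in finite time by an admissible bilinear control.
\end{itemize}
In both cases the state remains nonnegative.
\end{theorem}

\begin{proof}
(i) Interpolate the two observables and the two controls linearly, obtaining $e_\lambda\in\mathcal E$ and $\tilde u_\lambda$ for $\lambda\in[0,1]$. For $\kappa\in[-1,1]$, let
\[
u_{\lambda,\kappa}=\tilde u_\lambda+\kappa_+(u_{\max}-\tilde u_\lambda)-\kappa_-(\tilde u_\lambda-u_{\min}),
\qquad\kappa_\pm=\max\{\pm\kappa,0\}.
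\]
The function $\kappa\mapsto R(e_\lambda,u_{\lambda,\kappa})$ decreases strictly, from above $1$ to below $1$. So it equals $1$ at a unique point $\kappa(\lambda)\in(-1,1)$. This point is continuous in $\lambda$, and $\kappa(0)=\kappa(1)=0$. We obtain a path of interior equilibria and controls, continuous in $L^\infty$, that joins the given ones.

Fix $\lambda_0$, and apply the uniform version of Theorem~\ref{thm:local} with $T=1$ and with $V_*$ equal to the potential at $\lambda_0$. It shows that any two equilibria with parameters near $\lambda_0$ can be steered to each other by admissible controls. Mutual reachability is thus an equivalence relation on $[0,1]$ with open classes. Hence there is only one class.

(ii) Let $e_*$ be the observable of the target. Since $R$ is nonincreasing in $e$, we have $[0,e_*]\subset\mathcal E$. For $e\in[0,e_*]$, let $u_e\in(u_{\min},u_{\max})$ be the constant with $R(e,u_e)=1$, and write $z_e=z_{e,u_e}$. Both are continuous in $e$. By (i), it suffices to reach $e\,z_e$ for one $e\in(0,e_*]$.

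\emph{Making the population small.} Apply $u_{\max}$. The solution is nonnegative and lies below the solution of the linear system with rates $\mathcal A(0),\mathcal B(0)$. For small $\kappa>0$, the function $\exp(-\kappa(t-a))z_{0,u_{\max}}$ is a supersolution of that system, because $\exp(\kappa a_{\max})R(0,u_{\max})\le1$. So the solution is global and $\|y(t)\|_\infty\to0$.

The solution never vanishes. Indeed, a nonzero cohort younger than $\alpha_2$ becomes strictly positive and spends time in the fertile interval. By induction on generations, births occur on sets of arbitrarily late times with positive measure. Lemma~\ref{lem:harnack} now shows that, at large times,
\[
y(t)=\varepsilon w^0,\qquad C_H^{-1}\le w^0\le1,
\]
where $\varepsilon>0$ is as small as we wish.

\emph{Aligning the profile.} Let $w$ solve the linear system with rates $\mathcal A(0),\mathcal B(0)$, control $u_0$ and initial state $w^0$. This system has the steady state $z_0$. Let $m_-(t)$ and $m_+(t)$ be the essential infimum and supremum of $w(t)/z_0$. By comparison, $m_-$ is nondecreasing and $m_+$ is nonincreasing. Both stay in an interval $[c_1,c_2]\subset(0,\infty)$ that is independent of $\varepsilon$.

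Lemma~\ref{lem:harnack}, applied to $w-m_-(t)z_0$ from time $t$ on, gives
\[
m_+(t+T_H)-m_-(t)\le C\big(m_-(t+T_H)-m_-(t)\big).
\]
So $m_+-m_-$ contracts by the factor $1-1/C$ over each period $T_H$. Given $\eta>0$, there is therefore a time $T_\eta$, independent of $\varepsilon$, such that $\|w(T_\eta)/c-z_0\|_\infty\le\eta$ for some $c\in[c_1,c_2]$.

Apply $u_0$ to the nonlinear system for the time $T_\eta$. The observable stays $O(\varepsilon)$, so $y/\varepsilon-w=O(\varepsilon)$ by Lemma~\ref{lem:wp}. Put $e=c\varepsilon$. The resulting state satisfies $\|y/e-z_e\|_\infty\le\eta+o(1)$ as $\varepsilon\to0$.

\emph{Exact arrival.} The function $y/e$ solves the system with the rescaled rates $\mathcal A(e\,\cdot)$ and $\mathcal B(e\,\cdot)$. That system has the equilibrium $(z_e,u_e)$. For small $e$, these rates and equilibria obey common bounds, and their potentials tend to $V_*=\mathcal A(0)+\one_\omega u_0$. Choose first $\eta$ and then $\varepsilon$ small. The uniform version of Theorem~\ref{thm:local} steers $y/e$ to $z_e$ by an admissible control. All transfers given by that theorem stay close to strictly positive states, so they preserve nonnegativity.
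\end{proof}

\begin{remark}[Stationary resonance is not an obstruction]
Theorem~\ref{thm:box} does not require the equilibria to be stable or nondegenerate. For differentiable rates, the path in (i) may cross folds $\partial_eR(e,u)=0$, where the stationary closed loop is singular. Degeneracies of this kind, called resonances in \cite{YWL}, therefore do not obstruct these transfers.
\end{remark}

\subsection{Examples and counterexamples}

\paragraph{Total population.}
Take $n=q=1$ and $\chi_1\equiv1$. The results then cover the diffusive Gurtin--MacCamy model with a juvenile period and arbitrary locally Lipschitz rates. For $\mathcal A(E)=-E^2$ and $\mathcal B\ge0$, large positive populations of young individuals blow up without control. By Theorem~\ref{thm:global}, they can still be driven to any trajectory in any time, if the state is allowed to change sign.

\paragraph{Contact matrices.}
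The interaction $\mathcal N[y]=\iint\mathscr K(a,\alpha,x,\xi)y(t,\alpha,\xi)\,d\xi\,d\alpha$ of \cite{YWL} is a linear function of the record if $\mathscr K$ is constant in $(\alpha,\xi)$ on each stratum and zero outside the strata. It can then be included in $\mathcal A$, with arbitrary bounded dependence on $(a,x)$. This covers mass-action epidemic models with a contact matrix between age classes and districts, when every compartment is controlled.

The last result shows that the hypotheses cannot simply be dropped. It is a nonlinear version of the known failure of unique continuation for nonlocal terms; compare \cite{BH}.

\begin{proposition}[Two obstructions]
\label{prop:counter}
Let $n=1$, $L=\Delta$ and $\Omega\setminus\overline\omega\ne\emptyset$.
\begin{itemize}
\item[(i)] There is $\chi\in C_c^\infty(\Ia\times\Omega)$ such that \eqref{eq:state}, with the single observable $E=\iint\chi y$ and $\mathcal A(E)=E$, is not approximately null controllable in $L^2$ in any time.
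\item[(ii)] There is a step function $\chi(x)$, built from two concentric balls, such that the equation without age structure
\[
\partial_ty-\Delta y+\Big(\int_\Omega\chi y\,dx\Big)y=\one_\omega v
\]
is not approximately null controllable in $L^2$ in any time.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), take a nonzero $\varphi\ge0$ in $C_c^\infty(\Ia\times(\Omega\setminus\overline\omega))$, and let $\chi=\partial_a\varphi+\Delta\varphi$. For (ii), take concentric balls $B_1\Subset B_2\Subset\Omega\setminus\overline\omega$, and let $\chi=\one_{B_2}/|B_2|-\one_{B_1}/|B_1|$. This function is radial with mean zero. Hence $\chi=\Delta\varphi$ for a nonzero radial $\varphi\in C^{1,1}$ supported in $\overline{B_2}$.

In both cases, let $m(t)$ be the integral of $\varphi y(t)$, and let $E(t)$ be the integral of $\chi y(t)$. Whatever the control, $m'=E(1-m)$. If $m(0)=1$, then $m\equiv1$. So $\|y(t)\|_{L^2}\ge1/\|\varphi\|_{L^2}$ as long as the solution exists.
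\end{proof}

We do not know whether Theorem~\ref{thm:global} remains true when the remote district counts start at age $0$. Systems with fewer controls than components are also outside the scope of our proofs.

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Bounded and measurable cohort controls}
\label{app:cohort}

We prove Lemma~\ref{lem:cohort}. Part (i) uses the cutoff construction of \cite{BGP}. Let $\omega'\Subset\omega$ be nonempty and open. Let $Y^1$ be the controlled solution given by (NC) for $\omega'$, and let $Y^0$ be the uncontrolled solution. Take a smooth $\vartheta(t)$ with $\vartheta(\sigma)=1$ and $\vartheta(\sigma+\delta)=0$. Take $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega'}$.

The function $Z=Y^1-\vartheta Y^0$ vanishes at both end times. Outside $\omega'$, it solves \eqref{eq:cohort} with the bounded source $-\vartheta'Y^0$. By interior regularity, $Z$ and $\nabla Z$ are bounded by $C\|Y(\sigma)\|_\infty$ on the support of $\nabla\zeta$. Then $Y=\vartheta Y^0+(1-\zeta)Z$ has the required end values. Its control
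\[
v=\zeta\vartheta'Y^0+L(\zeta Z)-\zeta LZ
\]
is supported in $\omega$ and satisfies the stated bound.

For (ii), fix $W$, and let $\xi=(\xi_j)$ be orthogonal to all values $\Pi Y(\sigma+\delta)$ reached by bounded controls. The backward adjoint solution with terminal value $\sum_j\xi_j\one_{D_j}$ then vanishes on $\omega$. By (UC) it vanishes everywhere, so $\xi=0$. Thus finitely many bounded controls produce a basis of $\R^{nJ}$.

Give bounded sets of potentials and of controls the weak$^*$ topology of $L^\infty$, and bounded sets of initial values the topology of $L^2$. By the Aubin--Lions lemma and parabolic smoothing, $Y(\sigma+\delta)\in L^2$ is a continuous function of $(W,v,Y(\sigma))$. So the same controls produce a uniformly invertible matrix for all nearby $W$. The ball $\{\|W\|_\infty\le M\}$ is compact, and a finite covering gives the uniform constant.

Finally, by the same continuity, the set of controls of norm at most $C\varrho$ that achieve the goal has closed graph as a function of $W$ and the data. It is a nonempty subset of a compact metrizable space. It therefore has a Borel selection \cite{KRN}. The potential and the data of a cohort are measurable functions of its birth time, which proves the last assertion.

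\subsection{The Harnack inequality}
\label{app:harnack}

We prove Lemma~\ref{lem:harnack}. Let $m(s)=\int_\Omega y(s,0,x)\,dx$. For times in $[b_0,a_{\max}]$, the Neumann heat kernel of $L$ lies between two positive constants. By comparison, $y(s+a,a,x)$ is therefore comparable to $m(s)$ for $s>0$ and $a\ge b_0$. For $t>a_{\max}$, the renewal law gives
\begin{equation}
\label{eq:births}
c\int_{\alpha_1}^{\alpha_2}m(t-a)\,da\le y(t,0,x)\le C\int_0^{a_{\max}}m(t-a)\,da .
\end{equation}

Choose an integer $k$ with $k(\alpha_2-\alpha_1)>2a_{\max}$. Then choose $T_H$ such that
\[
[T_H-3a_{\max},\,T_H-a_{\max}]\subset(k\alpha_1,k\alpha_2).
\]
Put $m_0=\int_{a_{\max}}^{2a_{\max}}m(s)\,ds$, and let $t\in[T_H-a_{\max},T_H]$. The upper bound in \eqref{eq:births} and Gronwall's lemma give $y(t,0,x)\le Cm_0$. Iterating the lower bound $k$ times gives
\[
y(t,0,x)\ge c\int_{a_{\max}}^{2a_{\max}}\one_{(\alpha_1,\alpha_2)}^{*k}(t-s)\,m(s)\,ds\ge c'm_0 ,
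\]
because the $k$-fold convolution is bounded below on compact subsets of $(k\alpha_1,k\alpha_2)$. Thus every cohort present at time $T_H$ was born with a density between $c'm_0$ and $Cm_0$. The comparison principle along cohorts completes the proof.

\begin{thebibliography}{99}

\bibitem{YWL} J. Yu, L.S. Wang, Y. Liang, Bilinear control of age--space structured populations, arXiv:2607.01347 (2026).

\bibitem{GM} M.E. Gurtin, R.C. MacCamy, Non-linear age-dependent population dynamics, Arch. Ration. Mech. Anal. 54 (1974), 281--300.

\bibitem{AA} B. Ainseba, S. Ani\c{t}a, Local exact controllability of the age-dependent population dynamics with diffusion, Abstr. Appl. Anal. 6 (2001), 357--368.

\bibitem{HT} N. Hegoburu, M. Tucsnak, Null controllability of the Lotka--McKendrick system with spatial diffusion, Math. Control Relat. Fields 8 (2018), 707--720.

\bibitem{MTZ} D. Maity, M. Tucsnak, E. Zuazua, Controllability and positivity constraints in population dynamics with age structuring and diffusion, J. Math. Pures Appl. 129 (2019), 153--179.

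\bibitem{HMT} N. Hegoburu, P. Magal, M. Tucsnak, Controllability with positivity constraints of the Lotka--McKendrick system, SIAM J. Control Optim. 56 (2018), 723--750.

\bibitem{AI} B. Ainseba, M. Iannelli, Exact controllability of a nonlinear population-dynamics problem, Differential Integral Equations 16 (2003), 1369--1384.

\bibitem{Tr} O. Traor\'e, Null controllability of a nonlinear population dynamics problem, Int. J. Math. Math. Sci. (2006), Art. 49279.

\bibitem{Ol} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790 (2026).

\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, SIAM J. Control Optim. 54 (2016), 2009--2019.

\bibitem{MT} S. Micu, T. Takahashi, Local controllability to stationary trajectories of a Burgers equation with nonlocal viscosity, J. Differential Equations 264 (2018), 3664--3703.

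\bibitem{BH} U. Biccari, V. Hern\'andez-Santamar\'ia, Null controllability of linear and semilinear nonlocal heat equations with an additive integral kernel, SIAM J. Control Optim. 57 (2019), 2924--2938.

\bibitem{CCEM} D. Cardona, S.E. Chorfi, F. Et-tahri, L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933 (2026).

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.

\bibitem{LMR} B. Laroche, P. Martin, P. Rouchon, Motion planning for the heat equation, Internat. J. Robust Nonlinear Control 10 (2000), 629--643.

\bibitem{BZ} J.A. B\'arcena-Petisco, E. Zuazua, Tracking controllability for the heat equation, arXiv:2310.00314.

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

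\bibitem{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004), 549--569.

\bibitem{PZ} D. Pighin, E. Zuazua, Controllability under positivity constraints of semilinear heat equations, Math. Control Relat. Fields 8 (2018), 935--964.

\bibitem{Lu} A. Lunardi, Analytic Semigroups and Optimal Regularity in Parabolic Problems, Birkh\"auser, 1995.

\bibitem{SS} J.-C. Saut, B. Scheurer, Unique continuation for some evolution equations, J. Differential Equations 66 (1987), 118--139.

\bibitem{Ya} M. Yamamoto, Carleman estimates for parabolic equations and applications, Inverse Problems 25 (2009), 123013.

\bibitem{De} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.

\bibitem{BGP} O. Bodart, M. Gonz\'alez-Burgos, R. P\'erez-Garc\'ia, Existence of insensitizing controls for a semilinear heat equation with a superlinear nonlinearity, Comm. Partial Differential Equations 29 (2004), 1017--1050.

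\bibitem{KRN} K. Kuratowski, C. Ryll-Nardzewski, A general theorem on selectors, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. 13 (1965), 397--403.

\end{thebibliography}

\end{document}
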